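# How many simulated paths contain an exact draw for every parameter of a diffusion?

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask how many diffusion paths must be simulated, before the parameter is known, so that one of them can be selected as an exact draw whatever its value. We treat periodic diffusions observed for time $n$, and the $n$ bridges between discrete observations. We assume a unit diffusion coefficient, a compact convex $k$-dimensional parameter set, and smoothness, boundedness and identifiability conditions. The least number of paths is asymptotic to $(2\pi)^{-k/2}$ times the volume of the parameter set in the Fisher metric. Independent and identically distributed paths attain this number if and only if $k\geqslant3$. They lose a constant factor when $k=2$, and need order $n$ paths instead of order $\sqrt n$ when $k=1$. These results count paths and not running time. For periodic diffusions we also give a polynomial time algorithm that uses $O(n^{1+k/2})$ paths.

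*Keywords:* Coupling; Exact algorithm; Importance resampling; Jeffreys prior; Missing information; Normalized maximum likelihood

## 1. Introduction

Consider the family of diffusions

$$\mathrm dX_t=\alpha(X_t;\theta)\,\mathrm dt+\mathrm dB_t,\qquad\theta\in\Theta. \tag{1}$$

The exact algorithm (EA) of Beskos and Roberts (2005) simulates a path without discretization error at one value of $\theta$. Beskos, Papaspiliopoulos, Roberts and Fearnhead (2006), henceforth BPRF, built likelihood inference on it. They showed that one set of random inputs can estimate the likelihood at all $\theta$ simultaneously; see also Beskos *et al.* (2009).

Their simulation, however, is not simultaneous: their EM and Markov chain algorithms draw new bridges whenever $\theta$ changes. In the published discussion, Moulines suggested importance weighting, and Pasquali and Ruggeri asked whether neighbouring models could share their simulations. This leads to a counting question which does not seem to have been posed. *How many paths must be simulated in advance if, for every $\theta$, one of them can be selected with exactly the law of model (1)?*

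It is not evident that any fixed number is enough. Rejection sampling may reject every stored path, and ordinary importance resampling is biased. The number matters when each path must be stored, transmitted or passed through an expensive calculation. An example is the inversion of exact Monte Carlo tests based on a costly estimator, which calls for a simulated value of the estimator at every $\theta$.

Related work is of three kinds. The first concerns the integral $S$ of the maximized likelihood, which Shtarkov (1987) introduced in universal coding. Rissanen (1996) found its asymptotic form, and Balasubramanian (1997) interpreted the Fisher volume as a count of distinguishable distributions.

The second concerns couplings and channel simulation. Wilson (2000) coupled normal laws with unit variance and means in an interval of length $L$ on fewer than $2+L/2.35$ points. For such location families his layered couplings use $S$ points on average. For finite alphabets our number is the zero-error simulation cost of Cubitt *et al.* (2011). Their results give the lower bound $S$, and show that it has the correct exponential rate for repeated uses of a channel. Rowan *et al.* (2026) store one sample for each of finitely many inputs. Sharp one-shot results such as that of Li (2026) concern the entropy of the selection, and not the length of the list.

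The third concerns selection for a single target. The criterion for this is due to Strassen (1965) and Artstein (1983). Versions of it were found by Border (1991) for auctions, by Liu *et al.* (2019) for covering problems and by Khisti *et al.* (2024) for two independent proposals.

Our results are as follows.

(a) For any family of finite Rényi radius $D$, the answer lies between $S$ and $(1+D)S+3$.

(b) For regular $k$-parameter families, in the sense of Section 3, the answer is $\{1+o(1)\}S$. This determines the number itself, with its constant, rather than its exponential rate. No translation structure is needed.

(c) For the same families, independent and identically distributed (IID) paths are asymptotically optimal precisely when $k\geqslant3$.

(d) For smooth periodic diffusions, $O(n^{1+k/2})$ skeletons suffice with a fully explicit selection rule.

The selection rules in (a)–(c) come from an existence theorem, and we do not bound the cost of evaluating them.

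Section 2 defines the problem and gives result (a). Section 3 states the regularity conditions and two diffusion settings that satisfy them. Sections 4–6 give results (b)–(d), and Section 7 concludes. Background and the longer proofs are in the appendices.

## 2. Tables of paths

Let $\{\mathbb Q_\theta:\theta\in\Theta\}$ be laws on a Polish space, with positive densities $q_\theta$ relative to a probability measure $\mathbb W$.

*Definition 1.* A *table* of size $N$ is a random vector $(Y_1,\dots,Y_N)$ of points of the space. It *serves* a law $\mathbb Q$ if an index $j$ can be chosen, using the table and extra randomness, so that $Y_j\sim\mathbb Q$. It is *exact* if it serves every $\mathbb Q_\theta$. We write $N(\Theta)$ for the least size of an exact table, and $N^{\rm iid}(\Theta)$ for the least size of one with IID entries.

The selection rule depends on $\theta$ but the table does not. Draws selected at different values of $\theta$ are dependent, and $\theta$ must be chosen independently of the table. Independent tables give independent replicates at each $\theta$.

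By the Strassen–Artstein theorem (Appendix A), a table serves $\mathbb Q$ if and only if

$$P(\text{no entry lies in }B)\leqslant\mathbb Q(B^c)\qquad\text{for every Borel set }B. \tag{2}$$

Define

$$s=\sup_{\theta\in\Theta}q_\theta,\qquad s(B)=\int_Bs\,\mathrm d\mathbb W,\qquad S(\Theta)=\int s\,\mathrm d\mathbb W,$$

taking the essential supremum of the family if necessary. For an exact table, the sum of the laws of the entries dominates each $\mathbb Q_\theta$, and hence dominates the measure $s$. Thus $N(\Theta)\geqslant S(\Theta)$. The same argument bounds the mean size of a table of random size.

Write $D(\mathbb P,\mathbb Q)=\log\int(\mathrm d\mathbb P/\mathrm d\mathbb Q)^2\,\mathrm d\mathbb Q$ for the Rényi divergence of order 2. The Cauchy–Schwarz inequality gives

$$\mathbb P(B^c)^2\leqslant \exp\{D(\mathbb P,\mathbb Q)\}\,\mathbb Q(B^c). \tag{3}$$

So two draws from $\mathbb P$ satisfy condition (2) up to a constant factor, however small $\mathbb Q(B^c)$ is. This is why a fixed size can suffice.

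*Lemma 1.* Put $u(B)=-\log\mathbb Q(B^c)$. Suppose that $D(\mathbb P,\mathbb Q)\leqslant D<\infty$, and that a law $\nu$ and a number $\lambda$ satisfy

$$\lambda\nu(B)\geqslant\min\{u(B),D\}\qquad\text{for all }B. \tag{4}$$

Then $\lceil\lambda\rceil$ draws from $\nu$ and two draws from $\mathbb P$, all independent, serve $\mathbb Q$.

*Proof.* The first group misses $B$ with probability at most $e^{-\min(u,D)}$. By inequality (3), the second misses it with probability at most $\min(1,e^{D-u})$. The product is $e^{-u}$. ∎

*Theorem 1.* Suppose that $D=\sup_\theta D(\mathbb P,\mathbb Q_\theta)<\infty$ for some law $\mathbb P$. Then

$$S(\Theta)\leqslant N(\Theta)\leqslant(1+D)S(\Theta)+3.$$

*Proof.* We may assume that $S<\infty$. For each $\theta$ we have $s(B)\geqslant1-e^{-u}\geqslant u/(1+u)$. Hence condition (4) holds with $\nu=s/S$ and $\lambda=(1+D)S$. ∎

### 2.1. Example: the class $\mathcal D_1$

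Put $f=(\alpha^2+\alpha')/2$, where the prime denotes the space derivative. In the class $\mathcal D_1$ of BPRF, $f$ is bounded. Fix observations spanning a time $T$, and consider all drifts in $\mathcal D_1$ with $\sup f-\inf f\leqslant r$. Relative to Brownian bridges, the missing path has density between $e^{-rT}$ and $e^{rT}$ (Appendix A). Therefore at most $(1+rT)e^{rT}+3$ imputed paths serve this entire infinite dimensional class.

For unconditioned diffusions with a common starting point and $|\alpha|\leqslant M$, in any dimension, Girsanov's formula gives $D(\mathbb W,\mathbb Q_\theta)\leqslant M^2T$. Such a family has a finite exact table if and only if its maximized likelihood is integrable.

## 3. Regular families

From now on $\Theta\subset\mathbf R^k$ is compact and convex, with non-empty interior. It lies in the interior of a compact convex set $\Theta^+$. The laws depend on an index $n\to\infty$, which may run along a subsequence. Write $\ell_n(\theta)=\log q_\theta$, and let $\nabla$ denote differentiation in $\theta$. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

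*Definition 2.* The family is *regular* if the following conditions hold on $\Theta^+$.

(R1) The function $\ell_n$ has continuous derivatives of orders 1, 2 and 3 in $\theta$, all bounded by $Cn$.

(R2) There is a continuous positive definite matrix $I(\theta)$ such that $-n^{-1}\nabla^2\ell_n(\theta)\to I(\theta)$ in $\mathbb Q_\theta$-probability, uniformly in $\theta$.

(R3) For all $\theta$ and $\theta'$, $\int\sqrt{q_\theta q_{\theta'}}\,\mathrm d\mathbb W\leqslant C\exp(-cn|\theta-\theta'|^2)$.

We write $N_n$, $N_n^{\rm iid}$ and $S_n$ for the quantities of Section 2, and define the normalized Fisher (or Jeffreys) volume

$$J_n=(2\pi)^{-k/2}\int_\Theta\sqrt{\det\{nI(\theta)\}}\,\mathrm d\theta. \tag{5}$$

The next two propositions are proved in Appendix B.4.

*Proposition 1 (unconditioned paths).* Let $\alpha=A'$, where $A(x;\theta)$ is smooth and $2\pi$-periodic in $x$. Suppose that $\theta\mapsto\alpha(\cdot;\theta)$ is injective on $\Theta^+$, with injective derivative. Then the laws of model (1) on $[0,n]$, from a fixed starting point, are regular. Here $I(\theta)=\int\nabla\alpha\,\nabla\alpha^{\rm T}\,\mathrm d\pi_\theta$, where $\pi_\theta\propto e^{2A}$ is the stationary law on the circle.

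Now fix data $x_0,x_1,\dots$ at a constant spacing $\Delta$. Let $\mathbb Q_\theta$ be the joint law of the first $n$ bridges, so that each table entry is one imputation of the whole missing path. Let $H_i(\theta)$ be the integral of $f(X_t;\theta)$ over the $i$th interval. The missing information (Louis, 1982) is

$$I_n^{\rm mis}(\theta)=\sum_{i=1}^n\operatorname{cov}_\theta\{\nabla H_i(\theta)\}.$$

*Proposition 2 (bridges).* Suppose that the models belong to $\mathcal D_1$ and that

(a) $f$ and its $\theta$-derivatives up to order 3 are bounded and continuous on $\mathbf R\times\Theta^+$;

(b) $f(\cdot;\theta)-f(\cdot;\theta')$ and $v\cdot\nabla f(\cdot;\theta)$ are non-constant whenever $\theta\ne\theta'$ and $v\ne0$;

(c) for all large $n$, at least $cn$ of the first $n$ pairs $(x_{i-1},x_i)$ lie in a fixed compact set. If $f$ has a period common to all $\theta$, each pair may first be translated by a multiple of it.

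Then every subsequence has a further subsequence along which the family is regular and $n^{-1}I_n^{\rm mis}\to I$ uniformly. Consequently theorems 2 and 3 below hold, with $I_n^{\rm mis}$ replacing $nI$ in equation (5).

The data in proposition 2 need not come from the model.

## 4. The smallest table

*Theorem 2.* For a regular family, $N_n\sim S_n\sim J_n$.

The relation $S_n\sim J_n$ is Rissanen's formula, which we derive under the present conditions along the way. The new assertion is that an exact table of this size exists.

The proof, in Appendix B.2, builds an approximate table from the limiting normal family and then removes its error entirely. The first lemma gives a coupling of normal laws whose number of values concentrates at the optimum.

*Lemma 2.* There is a random function $\zeta$ on $\mathbf R^k$ such that $\zeta(h)$ is normal with mean $h$ and identity covariance, and the number $M_L$ of its values on $[-L/2,L/2]^k$ satisfies $E|M_L/L^k-(2\pi)^{-k/2}|\to0$.

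*Proof.* Let $k=1$. Take a stationary renewal process whose gaps have survival function $e^{-x^2/2}$, and hence mean $\sqrt{\pi/2}$. Mark every second point, deciding the parity by a fair coin. Let $\zeta(h)$ be the marked end of the gap that contains $h$.

The distance from $h$ to either end has density $e^{-x^2/2}/\sqrt{\pi/2}$ on $(0,\infty)$. Hence $\zeta(h)-h$ is standard normal. Marked points have mean spacing $\sqrt{2\pi}$, so the count follows from the renewal law of large numbers in $L^1$. For general $k$, use independent coordinates. ∎

*Lemma 3.* Suppose that a table of size $N$ serves laws $\mathbb Q'_\theta$, $\theta\in\Theta$. Let $\mathbb P_1,\dots,\mathbb P_p$ satisfy $\min_jD(\mathbb P_j,\mathbb Q_\theta)\leqslant D$ for all $\theta$. Let $\rho$ be a measure of finite mass $|\rho|$ such that

$$\mathbb Q_\theta(B)-\mathbb Q'_\theta(B)\leqslant\min\{\rho(B),e^{-D}/2\}\qquad\text{for all }\theta\text{ and }B.$$

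Then $N(\Theta)\leqslant N+2p+\lceil2e^D|\rho|\rceil$.

*Proof.* Put $\delta=e^{-D}/2$. Add two draws from each $\mathbb P_j$ and $\lceil|\rho|/\delta\rceil$ draws from $\rho/|\rho|$, all independently. Fix $\theta$ and $B$, and put $a=\mathbb Q_\theta(B^c)$ and $d=\min\{\rho(B),\delta\}$. The original table misses $B$ with probability at most $a+d$.

If $a\leqslant\delta$, inequality (3) shows that the enlarged table misses $B$ with probability at most $2\delta e^Da=a$. If $a>\delta$, the draws from $\rho/|\rho|$ reduce the probability to at most $(a+d)e^{-d/\delta}\leqslant a$. So condition (2) holds. ∎

### 4.1. Example: periodic drift

For the model $\alpha(x;\theta)=\sin(x-\theta)$ of BPRF, let $\Theta$ be an interval of length $|\Theta|<2\pi$. Proposition 1 applies with

$$I=\frac{\int_0^{2\pi}\cos^2(x)\,e^{-2\cos x}\,\mathrm dx}{\int_0^{2\pi}e^{-2\cos x}\,\mathrm dx}\approx0.651.$$

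Hence $J_n\approx0.322\,|\Theta|\sqrt n$. For $\Theta=[0,\pi]$ and $n=1000$, this leading term is about 32 paths.

## 5. Tables with independent entries

The simplest table is obtained by drawing parameters at random and simulating one path at each. Its entries are IID, whereas those in lemma 2 are strongly dependent. Whether IID entries are wasteful depends on the number of parameters.

*Theorem 3.* Consider a regular family.

(a) If $k\geqslant3$, then $N_n^{\rm iid}\sim J_n$.

(b) If $k=2$, then $1<\liminf N_n^{\rm iid}/J_n\leqslant\limsup N_n^{\rm iid}/J_n<\infty$.

(c) If $k=1$, then $cn\leqslant N_n^{\rm iid}\leqslant Cn$ for large $n$, whereas $J_n$ has order $\sqrt n$.

In every dimension, $C\max(n,n^{k/2})$ paths form an exact table if they are simulated at independent parameters drawn uniformly from a small fixed neighbourhood of $\Theta$.

The proof is in Appendix B.3, but the threshold can be explained briefly. A set of $\mathbb Q_\theta$-probability $1-e^{-u}$ may be missed with probability at most $e^{-u}$. If it receives only a small share of the IID entries, it must receive about $u$ of them on average. A table of size $S$ supplies $s(B)$.

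Now $s(B)=E_\theta(e^{\xi};B)$, where $2\xi=2\log(s/q_\theta)$ is the likelihood ratio statistic. At an interior point this statistic is asymptotically $\chi^2_k$. For $k=2$ the limit of $\xi$ is exponential, and the worst set gives

$$E(e^\xi;\xi\leqslant u)=u,$$

which is exactly the amount required. In general the supply grows like $u^{k/2}$. There is a surplus for $k\geqslant3$ and a deficit for $k=1$. For $k=2$ there is nothing to spare, and the boundary of $\Theta$ causes a strict loss.

For example, for the unconditioned paths of proposition 1, IID tables are asymptotically optimal for the drift $\theta_1\sin x+\theta_2\cos x+\theta_3\sin2x$. They are not optimal if the last term is removed.

## 6. An explicit selection rule

When normalized importance weights can be computed, the appeal to condition (2) can be avoided. Let $w=\mathrm d\mathbb Q/\mathrm d\nu$ take values in $[a,b]$, with $a>0$. Draw $2M$ independent entries from $\nu$, with weights $w_1,\dots,w_{2M}$. Define

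$$p_j=\frac{w_j}{b}\prod_{i<j}\Big(1-\frac{w_i}b\Big)\quad(j\leqslant M),\qquad p_j=\frac{1+w_j-\bar w_{-j}}{M}\prod_{i\leqslant M}\Big(1-\frac{w_i}b\Big)\quad(j>M),$$

where $\bar w_{-j}$ is the mean of the other $M-1$ weights in the second half.

The first half performs rejection sampling. The second handles its failure by a linear correction, which may be negative. Let $\bar p_i$ be the value assigned to entry $i$, averaged over all orderings of the table. Such averaging is a form of Rao–Blackwellization (compare Casella and Robert (1996)), used here to restore positivity.

*Lemma 4.* If $M\geqslant\max\{2,3b\log(b^2/a)\}$, then $\bar p$ is a probability vector, and the entry selected according to $\bar p$ has law $\mathbb Q$.

*Proof.* The $p_j$ sum to 1. Put $\beta=(1-1/b)^M$ and recall that $E(w_i)=1$. For bounded $F$, the two halves contribute $(1-\beta)\int F\,\mathrm d\mathbb Q$ and $\beta\int F\,\mathrm d\mathbb Q$ to $E\sum_jp_jF(Y_j)$. By exchangeability, averaging over orderings preserves this expectation.

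It remains to prove positivity. If entry $i$ receives a negative value in some ordering, then the other $2M-1$ weights sum to more than $M-1$. Their mean therefore exceeds $1/3$. Given that entry $i$ is in the second half, Maclaurin's inequality bounds the average of $\prod_{j\leqslant M}(1-w_j/b)$ by $e^{-M/(3b)}$. Entry $i$ also comes first with probability $1/(2M)$. Hence

$$2M\bar p_i\geqslant a/b-b\,e^{-M/(3b)}\geqslant0.\qquad∎$$

The averages are combinations of elementary symmetric polynomials in the numbers $1-w_j/b$, with one or two entries omitted. They can therefore be computed in polynomial time. Weights of whole diffusion paths are intractable, but those of EA skeletons are explicit. This gives the following result, proved in Appendix B.5.

*Theorem 4.* In the setting of proposition 1, there is an exact IID table of $O(n^{1+k/2})$ paths, each represented by a finite skeleton joined by Brownian bridges. Generating the table, and selecting from it at any $\theta\in\Theta$, take expected time polynomial in $n$ for fixed $k$. Real arithmetic, elementary functions, standard random variates and evaluations of $A$ and $f$ are counted at unit cost.

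## 7. Conclusions

For regular families, the Fisher volume is asymptotically the number of simulations needed to sample the whole model exactly. For imputation between discrete observations, the relevant metric is the missing information. With three or more parameters, dependence between the simulations gives no first-order saving. Theorems 2 and 3 use only conditions (R1)–(R3), so they also apply outside the diffusion setting.

We have not determined the constant for IID tables when $k\leqslant2$, and we have not treated unknown diffusion coefficients. It also remains open whether the factor of order $n$ between theorems 2 and 4 can be removed by a rule that is equally easy to compute.

## Appendix A: Background material

### A.1. Selections

Let $\mathcal Y$ be a random non-empty finite subset of a Polish space, and let $\mathbb Q$ be a Borel law. There is a coupling with $Y\sim\mathbb Q$ and $Y\in\mathcal Y$ almost surely if and only if $\mathbb Q(B)\leqslant P(\mathcal Y\cap B\ne\emptyset)$ for all Borel $B$ (Strassen, 1965; Artstein, 1983). Conditioning on the table turns the coupling into a selection rule. This gives condition (2).

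### A.2. Diffusion densities

For a drift $\alpha=A'$ in $\mathcal D_1$, the density of the path on $[0,T]$ relative to Wiener measure is

$$\exp\Big\{A(X_T)-A(X_0)-\int_0^Tf(X_t)\,\mathrm dt\Big\}. \tag{6}$$

Relative to the Brownian bridge, a diffusion bridge has density proportional to $\exp(-\int f)$. The transition density is the Brownian one multiplied by the Brownian bridge expectation of expression (6). See lemma 1 and corollary 1 of BPRF.

## Appendix B: Proofs of main results

### B.1. Local estimates

Fix a compact convex set $\Theta'$ in the interior of $\Theta^+$, with $\Theta$ in its interior. For $\theta,\theta'\in\Theta'$,

$$D(\mathbb Q_{\theta'},\mathbb Q_\theta)\leqslant C_1n|\theta-\theta'|^2. \tag{7}$$

Indeed, if $2\theta'-\theta\in\Theta^+$, condition (R1) gives

$$2\ell_n(\theta')-\ell_n(\theta)\leqslant\ell_n(2\theta'-\theta)+Cn|\theta-\theta'|^2.$$

Exponentiating and integrating gives inequality (7). Otherwise $|\theta-\theta'|$ is bounded below, and the bound on first derivatives suffices.

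Put $\theta(h)=\theta+\{nI(\theta)\}^{-1/2}h$ and $\Lambda_n(h)=q_{\theta(h)}/q_\theta$. The next lemma is a form of local asymptotic normality. The argument follows Sweeting (1980).

*Lemma 5.* Let $K\subset\mathbf R^k$ be compact. There are numbers $\varepsilon_n\to0$ such that, for all large $n$ and every $\theta\in\Theta'$, we can couple $Y\sim\mathbb Q_\theta$ with a standard normal vector $Z$ so that

$$E\sup_{h\in K}\big|\Lambda_n(h)(Y)-e^{h\cdot Z-|h|^2/2}\big|\leqslant\varepsilon_n.$$

Moreover, uniformly on $\Theta'$, $E_\theta\sup_K\Lambda_n^2=O(1)$ and $n^{-1}\nabla\ell_n(\theta)\to0$ in $\mathbb Q_\theta$-probability.

*Proof.* It suffices to treat an arbitrary sequence $\theta_n\in\Theta'$. Put $Z_n=\{nI(\theta_n)\}^{-1/2}\nabla\ell_n(\theta_n)$. By conditions (R1) and (R2),

$$\log\Lambda_n(h)=h\cdot Z_n-\tfrac12h^{\rm T}G_nh+O(|h|^3/\sqrt n),$$

where $G_n$ is bounded and tends to the identity in probability.

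Since $E\Lambda_n(h)=1$, we have $Ee^{h\cdot Z_n}=O(1)$ for every fixed $h$. Thus every moment of $\sup_K\Lambda_n$ is bounded, and the last two assertions follow. Uniform integrability now turns $E\Lambda_n(h)=1$ into $Ee^{h\cdot Z_n}\to e^{|h|^2/2}$. Hence $Z_n$ converges in law to a standard normal vector.

Choose the coupling so that $Z_n-Z\to0$ in probability. The supremum in the statement then tends to 0 in probability and is uniformly integrable. ∎

### B.2. Proof of theorem 2

Let $K_L=[-L/2,L/2]^k$ and $b_L=L^k(2\pi)^{-k/2}$. Call $\{\theta(h):h\in K_L\}$ the *box* centred at $\theta$. For each $\eta>0$ there is $c_\eta>0$ such that, for fixed $L$ and large $n$,

(i) $\Theta$ is covered by at most $(1+\eta)J_n/b_L$ boxes lying in $\Theta'$;

(ii) $\Theta$ contains at least $(1-\eta)J_n/b_L$ boxes at mutual distances at least $c_\eta L/\sqrt n$.

To see this, cut space into small fixed cubes on which $I$ is nearly constant. In each cube, take the lattice of centres of a tiling by translates of one box. Contract it slightly for (i). Dilate it slightly for (ii), discarding boxes near the faces of the cube. The counts are Riemann sums, and the boundary of $\Theta$ has measure 0.

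*Upper bound.* Fix $\varepsilon>0$. We show that, for some $L$ and all large $n$, every box in $\Theta'$ has an exact table of size at most $(1+3\varepsilon)b_L$. Concatenating these tables and using (i) then gives $\limsup N_n/J_n\leqslant1$.

Put $N=\lceil(1+\varepsilon)b_L\rceil$ and take $\zeta$ from lemma 2. If $M_L\leqslant N$, list the values of $\zeta$ on $K_L$, with repetitions to make $N$ entries. Otherwise list $N$ zeros. Select $\zeta(h)$ in the first case and 0 in the second.

Let $\Gamma'_h$ be the law of the selected value and $\Gamma_h$ that of $\zeta(h)$. Define

$$\rho_0(B)=E\big[\#\{\text{values of }\zeta\text{ on }K_L\text{ that lie in }B\};\,M_L>N\big].$$

Then $\Gamma_h-\Gamma'_h$ is bounded above by the measure $P\{\zeta(h)\in\cdot\,,M_L>N\}$. This measure is at most $\rho_0$ and has mass $P(M_L>N)$. By lemma 2, $P(M_L>N)\to0$ and $|\rho_0|=o(b_L)$ as $L\to\infty$.

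Apply lemma 5 with $K=K_L$ at the centre of the box, and let $\Pi$ be the conditional law of $Y$ given $Z$. Pass each entry through the kernel $\Pi$. The resulting table serves $\mathbb Q'_h=\Gamma'_h\Pi$. We have

$$\mathbb Q_{\theta(h)}(B)=E\{\Lambda_n(h);Y\in B\},\qquad\Gamma_h\Pi(B)=E\{e^{h\cdot Z-|h|^2/2};Y\in B\}.$$

Let $\rho_1(B)$ be the expectation on $\{Y\in B\}$ of the supremum in lemma 5, so that $|\rho_1|\leqslant\varepsilon_n$. With $\rho=\rho_0\Pi+\rho_1$, we obtain

$$\mathbb Q_{\theta(h)}(B)-\mathbb Q'_h(B)\leqslant\min\{\rho(B),\,P(M_L>N)+\varepsilon_n\}.$$

For the laws $\mathbb P_j$ of lemma 3, take $\mathbb Q_{\theta(h)}$ with $h$ on a grid of mesh at most $R$ in $K_L$. Then $p\leqslant(L/R+2)^k$. By inequality (7) we may take $D=CR^2$, independently of $L$ and $n$.

First choose $R$ so that $2p\leqslant\varepsilon b_L$ for all large $L$. Next choose $L$ so large that also

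$$P(M_L>N)\leqslant e^{-D}/4,\qquad2e^D(|\rho_0|+1)+2\leqslant\varepsilon b_L.$$

Finally take $n$ so large that $\varepsilon_n\leqslant e^{-D}/4$. Lemma 3 gives the required table.

*Lower bound.* Take the boxes in (ii). Let $F_i$ be the maximum of $q_{\theta(h)}$ in the $i$th box, over a grid of mesh at most $\eta$ in $K_L$. Writing $\varphi$ for the standard normal density, lemma 5 gives

$$\int F_i\,\mathrm d\mathbb W\geqslant\int_{K_L}\max_h\varphi(z-h)\,\mathrm dz-\varepsilon_n\geqslant b_Le^{-k\eta^2/2}-\varepsilon_n.$$

Also

$$s\geqslant\max_iF_i\geqslant\sum_iF_i-\sum_{i<j}\min(F_i,F_j).$$

Bound each minimum by the sum of $\sqrt{q_\theta q_{\theta'}}$ over the two grids. Condition (R3) and the separation in (ii) give, for each $i$,

$$\sum_{j\ne i}\int\min(F_i,F_j)\,\mathrm d\mathbb W\leqslant C_\eta(L/\eta+2)^{2k}\sum_{t=1}^\infty t^k\exp(-c\,c_\eta^2L^2t^2).$$

This tends to 0 as $L\to\infty$. Letting $n\to\infty$, then $L\to\infty$ and then $\eta\to0$ gives $\liminf S_n/J_n\geqslant1$. Since $S_n\leqslant N_n$, the theorem follows. ∎

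### B.3. Proof of theorem 3

Let $\Theta^\delta\subset\Theta'$ be the closed $\delta$-neighbourhood of $\Theta$. Put

$$s^\delta=\sup_{\Theta^\delta}q_\theta,\qquad m(B)=\int_{\Theta^\delta}\mathbb Q_\theta(B)\,\mathrm d\theta.$$

Fix $\theta\in\Theta$ and $B$, and put $u=-\log\mathbb Q_\theta(B^c)$. With $c$ depending on $\delta$, we claim that

$$m(B)\geqslant cn^{-k/2}\,\mathbb Q_\theta(B), \tag{8}$$

$$m(B)\geqslant c\{\min(u,n)/n\}^{k/2}\qquad\text{if }u\geqslant3. \tag{9}$$

For inequality (8), condition (R1) gives

$$\tfrac12(q_{\theta+t}+q_{\theta-t})\geqslant\sqrt{q_{\theta+t}\,q_{\theta-t}}\geqslant q_\theta\, e^{-Cn|t|^2}.$$

Integrate this over $|t|\leqslant\delta/\sqrt n$. For inequality (9), suppose that $|\theta'-\theta|\leqslant\delta$ and $C_1n|\theta'-\theta|^2\leqslant u/2$. Inequalities (3) and (7) give $\mathbb Q_{\theta'}(B^c)\leqslant e^{-u/4}<\frac12$. Integrate over these $\theta'$.

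We apply lemma 1 with $\mathbb P=\nu$, where $\nu$ is a mixture of the normalized versions of $m$ and $s^\delta$. Its density is at most $s^\delta$. By condition (R1), $s^\delta\leqslant e^{C_2n}q_\theta$ for some $C_2\geqslant1$. We may therefore take $D=C_2n$.

*Order of magnitude.* Use inequality (8) for $u\leqslant3$ and inequality (9) for $u\geqslant3$. They show that $\lambda\nu=C\max(n,n^{k/2})\,m$ satisfies condition (4) when $C$ is large. This proves the last assertion of the theorem and the upper bounds in (b) and (c).

For the lower bound in (c), fix $\theta\ne\theta'$ in $\Theta$ and put $B=\{q_\theta>q_{\theta'}\}$. By condition (R3), both $\mathbb Q_\theta(B^c)$ and $\mathbb Q_{\theta'}(B)$ are at most $Ce^{-cn}$. For an exact table of $N$ IID entries with law $\nu$, condition (2) gives the same bound for $\nu(B^c)^N$ and $\nu(B)^N$. Hence $2^{-N}\leqslant Ce^{-cn}$.

*Part (a).* Fix $\varepsilon\in(0,1)$ and put

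$$\lambda\nu=(1+\varepsilon)s^\delta+\varepsilon n^{k/2}m.$$

We check condition (4) in three ranges of $u$.

If $u\leqslant\varepsilon$, then $(1+\varepsilon)s^\delta(B)\geqslant(1+\varepsilon)u/(1+u)\geqslant u$.

Since $k\geqslant3$, inequality (9) provides $u_0\geqslant3$ such that, whenever $\min(u,n)\geqslant u_0$,

$$\varepsilon n^{k/2}m(B)\geqslant\varepsilon c\min(u,n)^{3/2}\geqslant C_2\min(u,n)\geqslant\min(u,D).$$

It remains to treat $\varepsilon\leqslant u\leqslant u_0$. Use lemma 5 with $K=\{h:|h|^2\leqslant2u_0\}$. For large $n$, $\theta(h)\in\Theta^\delta$ for all $h\in K$. The variable $\xi=(Z_1^2+Z_2^2)/2$, formed from two coordinates of $Z$, is standard exponential, and

$$\sup_{h\in K}e^{h\cdot Z-|h|^2/2}\geqslant e^{\min(\xi,u_0)}.$$

The events $\{Y\in B\}$ and $\{\xi\leqslant u\}$ have equal probability. Among events of that probability, the latter minimizes the integral of any non-decreasing function of $\xi$. Therefore

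$$s^\delta(B)\geqslant E\{e^{\min(\xi,u_0)};Y\in B\}-\varepsilon_n\geqslant E(e^\xi;\xi\leqslant u)-\varepsilon_n=u-\varepsilon_n.$$

For large $n$, this gives $(1+\varepsilon)s^\delta(B)\geqslant u$, uniformly in $\theta$ and $B$.

Lemma 1 now yields

$$N_n^{\rm iid}\leqslant(1+\varepsilon)S_n(\Theta^\delta)+\varepsilon n^{k/2}\operatorname{vol}(\Theta^\delta)+3.$$

Apply theorem 2 to $\Theta^\delta$, and let $\varepsilon\to0$ and then $\delta\to0$. Together with $N_n^{\rm iid}\geqslant S_n$, this proves part (a).

*Strict inequality in part (b).* Let $k=2$. Suppose that, along a subsequence, there are exact tables of $N\sim S_n$ IID entries with law $\nu$. Since $N\nu\geqslant s$ as measures,

$$N\nu(B)\leqslant s(B)+N-S_n=s(B)+o(n). \tag{10}$$

Fix a boundary point $\theta_0$ of $\Theta$, and write $\|t\|^2=t^{\rm T}I(\theta_0)t$. For a small fixed $\gamma>0$, put

$$B=\{s<e^{n\gamma^2/3}q_{\theta_0}\},\qquad\Theta_\gamma=\{\theta\in\Theta:\|\theta-\theta_0\|\leqslant\gamma\}.$$

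Then $\mathbb Q_{\theta_0}(B^c)\leqslant S_ne^{-n\gamma^2/3}$. Condition (2) therefore requires

$$-N\log\{1-\nu(B)\}\geqslant n\gamma^2/3-O(\log n). \tag{11}$$

By convexity, $\Theta_\gamma$ lies in half an ellipse. Theorem 2 shows that $\lim S_n(\Theta_\gamma)/n\leqslant\{\frac14+o(1)\}\gamma^2$ as $\gamma\to0$. This is at most $0.26\gamma^2$ for small $\gamma$.

We next show that $\mathbb Q_\theta(B)\to0$ uniformly on $\Theta\setminus\Theta_\gamma$. On $B$ we have $\ell_n(\theta)-\ell_n(\theta_0)<n\gamma^2/3$. Expand about $\theta$, using conditions (R1) and (R2) and lemma 5. There is $\gamma_0>0$, independent of $\gamma$, such that

$$n^{-1}\{\ell_n(\theta)-\ell_n(\theta_0)\}\geqslant0.4\|\theta-\theta_0\|^2-o_P(1)$$

under $\mathbb Q_\theta$, uniformly for $\|\theta-\theta_0\|\leqslant\gamma_0$. This settles distances between $\gamma$ and $\gamma_0$. At larger distances, condition (R3) gives

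$$\mathbb Q_\theta(B)\leqslant e^{n\gamma^2/6}\int\sqrt{q_\theta q_{\theta_0}}\,\mathrm d\mathbb W\leqslant C\exp(n\gamma^2/6-cn\gamma_0^2),$$

which tends to 0 if $\gamma$ is small.

Cover $\Theta\setminus\Theta_\gamma$ by $O(n)$ balls of radius $n^{-1/2}$ with centres in that set. For a ball centred at $\theta$, lemma 5 and the Cauchy–Schwarz inequality give

$$\int_B\sup_{\rm ball}q_{\theta'}\,\mathrm d\mathbb W\leqslant C\,\mathbb Q_\theta(B)^{1/2}=o(1).$$

Hence $s(B)\leqslant0.26n\gamma^2+o(n)$. By inequality (10), the same bound holds for $N\nu(B)$. Since $N/n$ has a positive limit, $\limsup\nu(B)\leqslant C\gamma^2$. For small $\gamma$ and large $n$, it follows that

$$-N\log\{1-\nu(B)\}\leqslant\frac{N\nu(B)}{1-\nu(B)}\leqslant0.3n\gamma^2.$$

This contradicts inequality (11). ∎

### B.4. Proofs of propositions 1 and 2

*Proposition 1.* Expression (6) gives condition (R1). By Itô's formula, under $\mathbb Q_\theta$,

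$$-\nabla^2\ell_n=\int_0^n\nabla\alpha\,\nabla\alpha^{\rm T}\,\mathrm dt-\int_0^n\nabla^2\alpha\,\mathrm dB_t.$$

The stochastic integral has variance $O(n)$. Since $A$ and $f$ are bounded, Appendix A.2 shows that the transition density on the circle is bounded below at times in $[\frac12,1]$, uniformly in $\theta$. Doeblin's theorem then gives uniformly geometric decay of correlations. Condition (R2) follows.

Put $d=\alpha(\cdot;\theta)-\alpha(\cdot;\theta')$. Girsanov's formula gives

$$\int\sqrt{q_\theta q_{\theta'}}\,\mathrm d\mathbb W=\bar E\exp\Big\{-\frac18\int_0^nd(X_t)^2\,\mathrm dt\Big\},$$

where $\bar E$ refers to the diffusion with the average of the two drifts. That diffusion satisfies the same density bound. Since $d$ is bounded, the corresponding expectation over one time unit is at most $1-c\int_0^{2\pi}d^2$, from any starting point. The injectivity assumptions and compactness give $\int_0^{2\pi} d^2\geqslant c|\theta-\theta'|^2$. The Markov property now gives condition (R3). ∎

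*Proposition 2.* With $\mathbb W$ the product of the Brownian bridge laws,

$$\ell_n(\theta)=-\sum_{i=1}^n\big\{H_i(\theta)+\log E_{\mathbb W}\,e^{-H_i(\theta)}\big\}.$$

Assumption (a) gives condition (R1). It also shows that each bridge density is bounded above and away from 0, and that the matrices $n^{-1}I_n^{\rm mis}$ are uniformly bounded and uniformly Lipschitz.

For a unit vector $v$ and $t\geqslant0$, with $\theta$ and $\theta+tv$ in $\Theta^+$, put

$$F(x)=\int_0^1v\cdot\nabla f(x;\theta+\tau tv)\,\mathrm d\tau.$$

By assumption (b), $F$ is non-constant. A continuous path with given end points can spend almost all its time at any chosen level, and the Brownian bridge has full support. Hence the time integral of $F$ along the bridge has positive variance. This variance is continuous in $\theta$, $t$, $v$ and the end points. It is therefore bounded below for the pairs in assumption (c).

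Taking $t=0$ and using the density bounds shows that the eigenvalues of $I_n^{\rm mis}$ are at least $cn$ for large $n$. Taking $t>0$ shows that, for each of these pairs, the bridge densities $q$ and $\tilde q$ at $\theta$ and $\theta'$ satisfy

$$1-\int\sqrt{q\tilde q}=\tfrac12\int(\sqrt q-\sqrt{\tilde q})^2\geqslant c\operatorname{var}_{\mathbb W}\{H_i(\theta)-H_i(\theta')\}\geqslant c|\theta-\theta'|^2.$$

Multiplying over the intervals gives condition (R3).

Finally, $-\nabla^2\ell_n(\theta)$ is a sum of independent bounded matrices, and its mean is $I_n^{\rm mis}(\theta)$. The Arzelà–Ascoli theorem gives subsequences along which $n^{-1}I_n^{\rm mis}$ converges uniformly. Chebyshev's inequality gives condition (R2) along them. ∎

### B.5. Proof of theorem 4

Choose constants $l$ and $r>0$ such that $\phi_\theta=\{f(\cdot;\theta)-l\}/r$ lies in $[0,\frac12]$ for all $\theta\in\Theta^+$. A *reference skeleton* consists of the $\kappa$ times $t_j$ of a Poisson process of rate $r$ on $[0,n]$, together with the values of an independent Brownian motion from $X_0$ at these times and at time $n$.

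Run algorithm EA1 of BPRF on successive unit intervals, with these constants. Retain only the Poisson points and the final value. Relative to the reference law, the output has density

$$e_\theta\prod_{j=1}^\kappa\{1-\phi_\theta(X_{t_j})\},\qquad e_\theta=\exp\{A(X_n;\theta)-A(X_0;\theta)-nl\}.$$

If $\kappa=0$, draw new Poisson times and fill them in by a Brownian bridge from $X_0$ to $X_n$. The density then becomes

$$g_\theta=e_\theta\, e^{-rn}+e_\theta\,\mathbb I[\kappa\geqslant1]\prod_{j=1}^\kappa\{1-\phi_\theta(X_{t_j})\}.$$

Given the Brownian path, the mean of $g_\theta$ over the Poisson times is expression (6). So a skeleton with density $g_\theta$, joined by Brownian bridges, gives a path with law $\mathbb Q_\theta$. The joining does not involve $\theta$. Also $e^{-C_3n}\leqslant g_\theta\leqslant e^{C_3n}$ for some $C_3$.

Choose $C_4$ so that the reference probability $\beta=P(\kappa>C_4n)$ is at most $e^{-C_3n}$. Stirling's formula gives $\beta\geqslant e^{-Cn}$. For large $n$, let $G\subset\Theta^+$ be a grid of mesh $n^{-1/2}$ whose cells cover $\Theta$. Draw the entries from the density

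$$\nu=\frac1{2|G|}\sum_{\theta'\in G}g_{\theta'}+\frac{\mathbb I[\kappa>C_4n]}{2\beta}.$$

On $\{\kappa>C_4n\}$ we have $g_\theta/\nu\leqslant2$. On the complement, the logarithm of each non-zero summand of $g_\theta$ has second derivatives of order $n$. Each summand is therefore at most a constant times its largest value at the vertices of the cell containing $\theta$. Hence $g_\theta/\nu\leqslant C|G|$. Everywhere, $g_\theta/\nu\geqslant e^{-Cn}$.

Lemma 4 applies with $b=O(n^{k/2})$ and $\log(1/a)=O(n)$, which gives the stated size. Each run of the EA on a unit interval has bounded expected cost, since $A$ and $f$ are bounded. The second component of $\nu$ needs only a truncated Poisson variable, which can be drawn by inversion, and uniform and normal variates. All weights are explicit, and skeletons have expected length $O(n)$. The expected running time is therefore polynomial. ∎
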